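# DPeel: Privacy Budget Saturation for Tasks That Read a Fixed Number of Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems that train many models under differential privacy (DP) divide user data into blocks and charge every task to the blocks it reads. This paper asks how much of that charge is unavoidable when each task only needs an output distributed nearly as its own would be.

Suppose blocks hold $B$ bits and each task reads at most $s$ blocks, for a fixed $s$. We show that the charge saturates: a block needs to pay for only $B^{2s/(s+1)}$ tasks, up to polylogarithmic factors, however many blocks there are. Our algorithm, *DPeel*, is offline and takes exponential time. It serves arbitrary $(\tau,\delta_0)$-DP tasks with a common $\tau$ and sufficiently small $\delta_0$.

We also show that the exponent $2s/(s+1)$ is optimal for every $s$. The lower bound applies to every $(\epsilon,\delta)$-DP system, provided $\delta\le\epsilon$ and $\epsilon$ is at most inverse polylogarithmic in $B$. In this range, the two bounds determine the largest demand $\tau$ that can always be served, up to polylogarithmic factors, for all numbers of tasks and blocks and all block sizes.

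## 1 Introduction

An organization that trains models on user data has a finite amount of privacy to spend. Sage [2], PrivateKube [3], Cohere [4] and DPack [1] manage it as a resource. They split the data into *blocks*, give each block a budget, and charge a task to every block that it reads. Tholoniat et al. [1] formulate the resulting allocation problem as a multidimensional knapsack, with the aim of fitting as many tasks as possible under one global guarantee.

The knapsack describes systems that run each admitted task independently on the real data. Other systems are possible. A system could run a few tasks, learn synthetic data from them, and run the others on that data for free. The question behind the knapsack is therefore: *how many tasks can a collection of privacy blocks support, by any method?*

For real-valued queries on one dataset, the answer is known to be much larger than composition suggests. The number of queries that must be paid for is at most about the bit length of the dataset [5, 6, 8]. With $m$ blocks of $B$ bits, this gives $mB$, which grows with the system even if every task reads just two blocks. One might expect the true answer to be $B$, because a block can reveal only its own bits. One might also expect $mB$, because a block can be joined with every other block.

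We show that both expectations are wrong. For $k$ tasks that each read at most $s$ blocks, with $s$ fixed, the number that must be paid for in the worst case is

$$k_*=\min\{\,k,\ \ mB,\ \ B^{2s/(s+1)}\,\},$$

up to polylogarithmic factors. The saturation point is thus $B$ for one-block tasks, $B^{4/3}$ for two-block tasks, and $B^{3/2}$ for three-block tasks. The formula concerns tasks with a common demand that is large enough for their outputs to depend noticeably on the data.

The upper bound holds for every global budget $\epsilon\le1$ and for tasks with arbitrary outputs, including trained models. It requires an offline workload, unbounded computation and a small per-task $\delta_0$. The lower bound holds even for pure-DP tasks with one-bit outputs. It requires $\delta\le\epsilon\le1/\mathrm{polylog}(B)$.

The main contribution is the case $s\ge2$. There, to our knowledge, no nontrivial saturation bound independent of $m$ was known, and no lower bound exceeded the one-block value.

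§2 gives the model and the DP facts we use. §3 states the results and develops DPeel. §4 discusses their scope, §5 reviews related work, and §6 concludes. Appendix A proves the lower bound.

## 2 Background

### 2.1 Threat Model

A trusted curator holds a dataset $D$ of $m$ blocks. Each block is a list of $N$ records from $\{0,1\}^d$, so it has $B=Nd$ bits. Two datasets are *neighbors* if they differ in one record. The tasks are public, and everything the curator releases must jointly be $(\epsilon,\delta)$-DP.

### 2.2 DP Background

Distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$, and likewise with $P$ and $P'$ exchanged. An algorithm is $(\epsilon,\delta)$-DP if its output laws on neighbors are $(\epsilon,\delta)$-close. We write $\mathrm{TV}$ for total variation distance and use four standard facts, with $0<\tau\le 1$.

**(F1)** Distributions that are $(\tau,\delta_0)$-close have $\mathrm{TV}\le\tau+\delta_0$.

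**(F2)** If they have densities $p,p'$, the set where $p>e^{2\tau}p'$ or $p'>e^{2\tau}p$ has probability at most $4\delta_0/\tau$ under each (see [14]). Indeed, $E=\{p>e^{2\tau}p'\}$ satisfies $P'(E)\le P(E)\le e^{-\tau}P(E)+\delta_0$.

**(F3)** A composition of $n$ steps that are each $(\tau,\delta_0)$-close is $(\tau\sqrt{2n\ln(1/\delta')}+2n\tau^2,\ n\delta_0+\delta')$-close [5].

**(F4)** Fix neighbors $D,D'$ and a process with $n$ steps. Suppose that after every *good* history, the next step's laws under $D$ and $D'$ are $(\epsilon',\delta')$-close. If a bad history occurs under $D$ with probability at most $\delta''$, then
$$P_D(E)\le e^{n\epsilon'}P_{D'}(E)+n\delta'+\delta''.$$
To see this, apply basic composition to the process that follows $D$ after good histories and $D'$ otherwise.

### 2.3 Privacy Scheduling Background

A *task* $M_i$ is a $(\tau,\delta_0)$-DP algorithm that depends only on a set $A_i$ of blocks. We call $\tau$ its *demand*. An *$s$-block workload* is a list of $k$ tasks with all $|A_i|\le s$. There are finitely many datasets, so each task has output densities $p_i(y\mid D)$ with respect to a common measure.

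Under advanced composition or Rényi accounting, a block read by $k$ tasks spends about $k\tau^2$ out of a capacity of about $\epsilon^2$, ignoring logarithms. A knapsack scheduler therefore admits all $k$ tasks when $\tau$ is below about $\epsilon/\sqrt k$.

## 3 Privacy Budget Saturation

We first formulate the problem and state the results (§3.1). We then give a subroutine that replaces some blocks with synthetic ones (§3.2), and build DPeel from it (§3.3). Throughout, $s$ is fixed, and $c,C>0$ are constants depending only on $s$, whose values may change between uses.

### 3.1 The Capacity of a Block System

**Problem formulation.** A system receives a workload and a dataset, and returns one answer per task. It is *$\theta$-faithful* if, for every dataset $D$ and every $i$, the law of answer $i$ is within total variation $\theta$ of $M_i(D)$. Every utility guarantee of a task then survives with at most $\theta$ extra failure probability. Answers to different tasks may be correlated. Define

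$$k_*=\min\{k,\ mB,\ B^{2s/(s+1)}\},\qquad \tau_*=\max\Big\{\frac{\epsilon}{\sqrt{k_*}},\ \frac1N\Big\}.$$

**Property 1 (saturation).** *Let $0<\epsilon\le1$, $0<\delta<1/2$ and $0<\theta\le1/20$. Put $\ell=\ln(4kB/(\theta\delta))$ and $\Pi=(\ell/\theta)^{C}$. If*
$$\tau\le\tau_*/\Pi\qquad\text{and}\qquad\delta_0\le\tau\delta^2/(\Pi k_*),$$
*then every $s$-block workload has an $(\epsilon,\delta)$-DP, $\theta$-faithful system.*

**Property 2 (optimality).** *Let $\delta\le\epsilon\le(\log_2 4B)^{-C}$. For all $k,m,N,d$, there is an $s$-block workload with one-bit outputs, $\delta_0=0$ and*
$$\tau\le\tau_*(\log_2 4B)^{C}$$
*for which no $(\epsilon,\delta)$-DP system is $\frac1{20}$-faithful.*

These properties also determine the error of numerical queries.

**Property 3.** *Consider $k$ real queries of sensitivity one, each depending on at most $s$ blocks. For $\epsilon\le1$ and $0<\delta<1/2$, an $(\epsilon,\delta)$-DP algorithm answers all of them, with probability $0.99$, to within*
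$$\min\Big\{N,\ \frac{\sqrt k}{\epsilon},\ \frac{\sqrt{mB}}{\epsilon},\ \frac{B^{s/(s+1)}}{\epsilon}\Big\}\cdot\mathrm{polylog}(kB/\delta).$$
*Under the hypotheses of Property 2, some such queries require error at least this minimum divided by $\mathrm{polylog}(B)$.*

*Proof.* Add Laplace noise of scale $1/\tau$ to each query to make it a task. The first two terms are immediate. For the other two, DPeel releases distributions $Q_i$ with $\mathbb E\max_i\mathrm{TV}(Q_i,M_i(D))\le10^{-3}$ (§3.3). With probability $0.99$ all these distances are at most $0.1$. The median of each $Q_i$ is then within $1/\tau$ of the true answer.

The tasks in Appendix A output a sign whose mean is a function $f_i$ of sensitivity $1/\sigma$, with $\sigma\ge1/(\tau_*\,\mathrm{polylog}(B))$. Answering the queries $\sigma f_i$ within $0.08\sigma$ would give a $\frac1{20}$-faithful system. ∎

**Where the exponent comes from.** Suppose every task reads one central block and one of many outer blocks. About $B$ sampled tasks suffice to fit a synthetic central block. The fit consults the true outer blocks, which are also private. An outer block appearing in $n$ samples loses about $n\tau$, so it is safe if $n\le\epsilon/\tau$.

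At most $B\tau/\epsilon$ outer blocks are unsafe. These must be fitted too, at $B$ samples each. The center is then read $B^2\tau/\epsilon$ times and can afford $(\epsilon/\tau)^2$ reads. Equating the two gives $\epsilon/\tau=B^{2/3}$.

### 3.2 Fitting Some Blocks While Others Stay Private

The subroutine $\mathrm{Fit}(S,U,\lambda)$ takes a set $S$ of tasks with weights $w_i>0$, a set $U$ of blocks, and a rate $\lambda$. It also uses a parameter $\gamma\le1/2$. For an assignment $z$ of data to $U$, let $D[z]$ be $D$ with those blocks overwritten by $z$.

1. For each $i\in S$, draw $n_i\sim\mathrm{Poisson}(\lambda w_i)$.
2. Take $n_i$ independent *probes* of task $i$. A probe is a pair $(y,a)$ with $y\sim M_i(D)$ and $a=\ln p_i(y\mid D)+Z$, where $Z$ is Laplace with scale $\gamma$.
3. The *loss* of $z$ on this probe is $a-\ln p_i(y\mid D[z])$, clipped to $[0,1]$. Let $L(z)$ be the total loss. Return $\hat z$ with probability proportional to $e^{-L(\hat z)}$.

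**Property 4 (accuracy of Fit).**
$$\mathbb E\sum_{i\in S}w_i\,\mathrm{TV}\big(M_i(D[\hat z]),M_i(D)\big)\le3\gamma\sum_{i\in S}w_i+\frac{4B|U|}{\lambda}.$$

*Proof.* We have $\ln(p/q)\ge1-q/p$ and $\mathbb E|Z|=\gamma$. So the expected loss of $z$ on a probe of task $i$ is at least $\mathrm{TV}(M_i(D[z]),M_i(D))-\gamma$. For the true contents $z^*$ of $U$, it is at most $\gamma$.

Let $\bar L(z)=\mathbb EL(z)$. The Poisson moment formula and $1-e^{-x}\ge x/2$ on $[0,1]$ give $\mathbb Ee^{-L(z)}\le e^{-\bar L(z)/2}$. There are $2^{B|U|}$ assignments, so Jensen's inequality gives
$$\mathbb E\max_z\big(\bar L(z)/2-L(z)\big)\le B|U|.$$
Given the probes, the mean of $L(\hat z)$ is at most $L(z^*)$ plus the entropy of $\hat z$, hence at most $L(z^*)+B|U|$. Therefore $\mathbb E\bar L(\hat z)\le2\bar L(z^*)+4B|U|$. Dividing by $\lambda$ gives the claim. ∎

The next property exposes the asymmetry that DPeel uses. A fitted block pays for the square root of its number of probes, while an unfitted block pays linearly.

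**Property 5 (privacy of Fit).** *Let $D,D'$ be neighbors differing in block $j$, and let $\tau\le\gamma/4$ and $\delta'<1/2$. Suppose their weights differ only on tasks that read $j$, by a factor of at most $e^u$ with $u\le1$. Let $\mu\ge\ln(1/\delta')$ be an upper bound on $\lambda\sum_{i\in S:\,j\in A_i}w_i$ under $D$.*

*(a) Step 1 is $(O(u\sqrt{\mu\ln(1/\delta')}+u^2\mu),\ \delta')$-close. Except with probability $\delta'$ under $D$, at most $6\mu$ probes read $j$.*

*(b) Given such counts, step 2 is $(O(\frac\tau\gamma\sqrt{\mu\ln(1/\delta')}+\frac{\tau^2}{\gamma^2}\mu),\ \delta'+O(\mu\delta_0/\tau))$-close.*

*(c) If $j\in U$, step 3 has the same conditional law under $D$ and $D'$. Otherwise, given such counts, it is $(24\mu\tau,2\delta')$-close, except with probability $O(\mu\delta_0/(\tau\delta'))$ over probes drawn under $D$.*

*Proof.* (a) Write $\mu_i=\lambda w_i$, and let $u_i$ be the log-ratio of the two weights. The privacy loss is
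$$\sum_i(n_i-\mu_i)u_i+\sum_i\mu_i(u_i-1+e^{-u_i}).$$
The second sum is at most $u^2\mu$, and Bernstein's inequality bounds the first. The reverse direction is the same with $e\mu$ in place of $\mu$. The bound on the number of probes is a Poisson tail bound.

(b) Outside the exceptional set of (F2), the density of a probe changes by a factor of at most $e^{2\tau+2\tau/\gamma}$. Apply (F3).

(c) If $j\in U$, then $D[z]=D'[z]$. Suppose $j\notin U$. Call a probe *bad for $z$* if its losses computed from $D[z]$ and $D'[z]$ differ by more than $2\tau$.

Fix $z$, and let $p,q,q'$ be the task's densities on $D,D[z],D'[z]$. Let $E$ be the exceptional set of (F2) for $q,q'$. A bad probe has $y\in E$. It also has $\max(q(y),q'(y))>e^{a-1}$, since otherwise both losses equal 1. By Markov's inequality, its probability is at most
$$\int_Ep(y)\Pr\big[p(y)e^{Z-1}<q(y)+q'(y)\big]\le e\,\mathbb E[e^{-Z}]\int_E(q+q')=O(\delta_0/\tau).$$

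Let $\pi,\pi'$ be the two laws of $\hat z$. Losses lie in $[0,1]$, so each law is at most $e$ times the corresponding law with one probe omitted. The latter is independent of the omitted probe. Hence the set of $z$ having any bad probe has expected mass $O(\mu\delta_0/\tau)$ under both $\pi$ and $\pi'$.

Except with the stated probability, both masses are at most $\delta'$. On all other $z$, the total losses differ by at most $12\mu\tau$. Comparing the normalizing constants gives $(1-\delta')(\pi(F)-\delta')\le e^{24\mu\tau}\pi'(F)$ for every event $F$, and symmetrically. ∎

### 3.3 DPeel Algorithm

In a general workload, any block may act as a center. DPeel finds centers by doubling the sampling rate and *marking* a block once it is sampled often. A task is peeled off when all its blocks are marked, or when its unmarked blocks have proved much lighter than its marked ones. Its marked blocks are then fitted, which leaves a task on fewer blocks.

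An outer boosting loop, as in [5], turns accuracy on average into accuracy for every task. Set
$$\gamma=\frac{\theta}{11\cdot2^s},\quad T=\lceil\ell/\gamma\rceil,\quad h=\frac{CB\ell}{\gamma^2},\quad G=\Big\lceil\frac{\log_2h}{s+1}\Big\rceil,\quad\lambda_t=\frac{2^t}{ke^T}.$$
Let $t_{\max}$ be the first $t$ with $\lambda_t\ge2h$. Take $C$ large enough that $h\ge16s(t_{\max}+1)B/\gamma$.

> **Algorithm 1: $\mathrm{DPeel}_{s'}(M_1,\dots,M_k)$, for tasks reading at most $s'\le s$ blocks**
>
> If $s'=0$, return the tasks' output distributions. Otherwise set all $w_i=1$ and repeat the following round $T$ times.
>
> 1. Make all tasks *pending* and all blocks unmarked. For $t=0,\dots,t_{\max}$:
>    - Draw a $\mathrm{Poisson}(\lambda_tw_i)$ count for each pending task. Mark each unmarked block whose tasks have total count at least $h$.
>    - Remove the pending tasks whose blocks are all marked. Run Fit on them and their blocks, at rate $\lambda_t$.
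>    - Remove the pending tasks that have a marked block, but none marked after step $t-G$. Run Fit on them and their marked blocks, at rate $\lambda_{t-G}$.
> 2. Let $M_i'$ be $M_i$ with its fitted blocks fixed to the $\hat z$ from its call to Fit. If a task is still pending, fix all its blocks to zero.
> 3. Obtain $(Q_i')_i=\mathrm{DPeel}_{s'-1}(M_1',\dots,M_k')$. Multiply $w_i$ by $\exp\mathrm{TV}(Q_i',M_i(D))$.
>
> Return, for each $i$, the average $Q_i$ of its $T$ distributions $Q_i'$.

The weights stay secret. The system answers task $i$ with a sample from $Q_i$.

The *intensity* of a block at step $t$ is $\lambda_t$ times the total weight of pending tasks that read it. Call the marking *correct* if no block is newly marked at intensity below $h/2$, and none stays unmarked at intensity $2h$ or more. For one block and one step, this fails with probability $e^{-\Omega(h)}$.

**Property 6.** *While the marking is correct, every intensity is $O(h^{2s/(s+1)})$. In each call to Fit, an unfitted block has at most $2h^{s/(s+1)}$ expected probes. If the marking is correct throughout, no task remains pending.*

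*Proof.* Intensities start at most 1 and at most double at each step. So a block has intensity at most $4h$ up to and including the step that marks it.

Once a task has a marked block, within $G$ steps it is either removed or has another block marked. It is therefore removed within $(s-1)G$ steps of its first mark. Every intensity is thus at most $4h2^{(s-1)G}=O(h^{2s/(s+1)})$.

An unfitted block that is read in a call is unmarked, so its intensity is below $2h$. That call uses rate $2^{-G}\lambda_t$, which gives the second claim. At step $t_{\max}$, every block of a pending task has intensity at least $2h$, which gives the third. ∎

*Proof of Property 1.* We first show that DPeel succeeds when $\tau\le\epsilon/(\Pi B^{s/(s+1)})$ and $\delta_0\le\tau\delta^2/(\Pi B^{2s/(s+1)})$. Let $\tilde O$ hide powers of $\ell/\theta$ that do not depend on the exponent in $\Pi$.

Count each vector of Poisson counts, each batch of probes and each $\hat z$ as one *draw*. The whole recursion makes $\tilde O(1)$ draws, and the tasks read at most $sk$ blocks. By the choice of $h$, all markings are correct except with probability $\gamma\delta$.

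**Accuracy.** Fix a round, and let $W=\sum_iw_i$. Under correct marking, each block fitted at rate $\lambda$ is read by tasks of total weight at least $h/(2\lambda)$. Hence $|U|\le2\lambda sW/h$, and the last term in Property 4 is at most $8sBW/h$.

There are at most $2(t_{\max}+1)$ calls, on disjoint sets of tasks. Adding the probability of incorrect marking gives
$$\mathbb E\sum_i\frac{w_i}{W}\,\mathrm{TV}(M_i'(D),M_i(D))\le3\gamma+\gamma+\gamma=5\gamma .$$

Let $e_{s'}$ be the supremum of $\mathbb E\max_i\mathrm{TV}(Q_i,M_i(D))$ over inputs to $\mathrm{DPeel}_{s'}$. Since $e^x\le1+2x$ on $[0,1]$, a round increases $\ln W$ by at most $2(5\gamma+e_{s'-1})$ in expectation. By convexity, $T\cdot\mathrm{TV}(Q_i,M_i(D))$ is at most the final value of $\ln w_i$. Therefore
$$e_{s'}\le\frac{\ln k}{T}+10\gamma+2e_{s'-1}\le11\gamma+2e_{s'-1}.$$
Since $e_0=0$, we get $e_s\le\theta$.

**Privacy.** The output is a function of the draws. Fix neighbors that differ in block $j$, and condition on the earlier draws. By (F1), the weights differ only for tasks reading $j$, and by a factor of at most $e^{2T\tau}$.

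Apply Property 5 with $u=2T\tau$, with $\delta'=\delta/\tilde O(1)$, and with the bounds of Property 6 increased by $\ln(1/\delta')$.

- Counts, including those used for marking, and probes have $\mu=\tilde O(B^{2s/(s+1)})$. They cost $\tilde O(\tau\sqrt\mu)$.
- A draw of $\hat z$ depends on block $j$ only if $j$ is unfitted. Then $\mu=\tilde O(B^{s/(s+1)})$, and the cost is $O(\tau\mu)$.

Every draw thus costs $\tilde O(\tau B^{s/(s+1)})$ on good histories. For a large enough exponent in $\Pi$, these costs sum to at most $\epsilon$. The additive terms and the probabilities of bad histories sum to at most $\delta$. Now (F4) gives $(\epsilon,\delta)$-DP.

**The other terms of $\tau_*$.** If $\tau_*=1/N$, run every task on all-zero data. By (F1), the error is at most $2sN\tau\le\theta$. Otherwise, if $k_*=k$, run every task on $D$ and apply (F3). If $k_*=mB$, regard the dataset as one block and use DPeel with $s=1$. ∎

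## 4 Applicability

**When saturation matters.** The term $B^{2s/(s+1)}$ governs $\tau_*$ when tasks and blocks are numerous and $N\ge d^s/\epsilon^{s+1}$. With fewer records per block, and enough blocks, Property 2 says that the knapsack's threshold $\epsilon/\sqrt k$ is already optimal up to polylogarithmic factors. The only exception is tasks that barely depend on the data.

**Request patterns.** Suppose every request consists of at most $s$ *consecutive* blocks. Cover the blocks by windows of length $2s$ that start every $s$ blocks. Each request lies in a window, and each block lies in at most two windows. Treating each window as one block, with budget $(\epsilon/2,\delta/2)$, gives saturation at about $B$. For $s\ge2$, unrestricted requests can therefore be polynomially more expensive than requests for recent data of the same size.

**Limitations.** DPeel needs the workload in advance, evaluates output densities, and enumerates synthetic blocks. It establishes what is possible, and we do not propose it as a practical scheduler. Assuming one-way functions, efficient algorithms cannot generally beat composition even for counting queries [23].

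Our lower bound leaves constant $\epsilon$ open. Some restriction on $\epsilon$ is necessary: for $d=1$ and $\epsilon=\ln(sN/\theta)$, randomized response on every record serves every $s$-block workload faithfully.

## 5 Related Work

The block model and the goal of serving as many tasks as possible come from [1–4]. Optimal composition [21] and privacy filters [22] sharpen the accounting of tasks that are actually run. Turbo [10] saves budget in partitioned databases by caching linear queries.

**Answering many queries.** Private multiplicative weights handles linear queries [7] and convex minimization [9]. The closest upper bounds are private boosting [5] and the median mechanism [6, 8]. They handle general low-sensitivity queries, with error that grows with the size of the entire dataset. Our outer loop follows [5], and step 3 of Fit is an exponential mechanism [13].

Treating unfitted blocks as private parts of a query is related to analyst privacy [11, 12]. The new algorithmic ingredients are the probes for arbitrary tasks and the peeling rule, which together control the cost to every block at once.

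**Lower bounds.** Reconstruction [15] and fingerprinting [17] give the standard bounds for counting queries. De [18] used codes to construct hard nonlinear queries under pure DP. Appendix A uses Hadamard reconstruction [16] at its leaves and adapts the expander argument of Berinde et al. [19]. Its averaging step resembles the metric cotype inequality for Hilbert space [20]. The recursive construction that links blocks is, to our knowledge, new.

## 6 Conclusions

For offline workloads whose tasks read a fixed number $s$ of blocks, privacy consumption saturates at about $B^{2s/(s+1)}$ tasks per block. For polylogarithmically small global budgets, no system achieves a better exponent. Three questions remain open: whether the same exponent is achievable online, whether it is necessary at constant $\epsilon$, and which workloads allow it to be reached efficiently.

## Appendix A: Formal Proofs

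We prove Property 2. The blocks form a tree with $s$ levels, and each task reads one path from the root to a leaf. A parent stores a noisy superposition of short sketches of its $n$ children.

Decoding through these sketches reduces the tasks' sensitivity by a factor of $\sqrt n$ per level (§A.4). Yet a system that is insensitive to a parent must also be insensitive to an average child, with only a polylogarithmic loss (§A.5). At the leaves, this contradicts faithfulness.

### A.1 Parameters

Here "polylog" means $(\log_24B)^C$.

First consider one task that outputs a sign whose mean rises linearly from $-1/2$ to $1/2$ as $\min\{N,\lfloor1/(10\epsilon)\rfloor\}$ records change. Its demand is $O(\max\{\epsilon,1/N\})$. Faithfulness puts the answers at the two ends at distance at least $0.4$ in TV, while (F1) allows at most $0.2$. This proves Property 2 when $N$ or $k_*$ is at most polylog. We may therefore assume that both exceed any required polylog, and in particular that $B$ is large.

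Choose the parameters as follows.

- $J=\lceil C\ln B\rceil$ and $Q=B^{3s}$.
- $K$ is the largest power of two that is at most $\min\{k,\ cB/\ln Q\}$.
- $n$ is the largest power of two with $n^{s+1}\le K$, $Kn^{s-1}\le k$ and $sn^{s-1}\le m$.
- $r$ is the largest power of two with $nr(1+100J)\le K$.
- $\beta=(c/J^4)^{2^s}$ and $w=\min\{N,\lfloor\beta/(4\epsilon)\rfloor\}$.

The hypothesis on $\epsilon$ gives $w\ge C\ln(KQ)$. If $s\ge2$ and $n\ge2$, use a complete $n$-ary tree with $s$ levels. Maximality of $n$, together with $n^{s+1}\le K$, gives
$$Kn^{s-1}\ge k_*/\mathrm{polylog},\qquad r\ge c\sqrt{Kn^{s-1}}/J.\tag{1}$$

In all other cases $K\ge k_*/\mathrm{polylog}$. We then use a tree with one node, read $s$ as 1 below, and omit every step and term involving $r$ or $n$.

### A.2 Storing and Sketching Vectors

**Property 7.** *There is a map $\mathrm{Enc}$ from $\{-Q,\dots,Q\}^K$ to blocks such that the number of records in which $\mathrm{Enc}(x)$ and $\mathrm{Enc}(x')$ differ lies between $c\min\{w\|x-x'\|_1,N\}$ and $2w\|x-x'\|_1$.*

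*Proof.* View a block as an element of $(\mathbb F_2^d)^N$. Draw independent generators $g_{l,a}$ in which each record is independently uniform with probability $w/N$ and zero otherwise. Put
$$\mathrm{Enc}(x)=\sum_l\ \sum_{-Q<a\le x_l}g_{l,a}.$$
With probability at least $3/4$, all $2KQ$ generators have at most $2w$ nonzero records. This gives the upper bound.

If $\|x-x'\|_1=t$, the two encodings differ by a sum of $t$ distinct generators. The records of this sum are independent. With $a=wt/N$, each is zero with a probability $q$ satisfying $1-q\ge(1-e^{-a})/2$ and $q\le e^{-a}+2^{-d}$. In particular, $q\le e^{-\Omega(\min\{a,d\})}$.

The sum has fewer than $c\min\{wt,N\}$ nonzero records with probability $e^{-\Omega(\min\{wt,B\})}$. For $a\le1$ this is a Chernoff bound. For $a>1$, the probability is at most $\binom N{\lfloor cN\rfloor}q^{N/2}$, which suffices when $c$ is small.

There are at most $(2KQ)^t$ such sums for each $t$, and at most $(2Q+1)^{2K}$ altogether. Take a union bound, using the first count when $wt\le B$ and the second otherwise. ∎

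Call the elements of $[K]$ *items*. Divide them into $r$ *classes* of $K/r$ consecutive items. We also use $J$ further partitions of the items, each into $100r$ possibly empty *cells*.

A *counter* is a class or a cell, so there are $R=r(1+100J)$ counters. Let $\Phi\in\{0,1\}^{R\times K}$ be their incidence matrix.

An *active set* consists of one independent uniform item from each class. It is *spread* if, for every item $l$, at most $J/10$ of the cells containing $l$ contain an active item other than $l$. Let $a_\rho$ be the number of active items in counter $\rho$.

**Property 8.** *The partitions can be chosen so that:*

1. *every set of $i\le3r$ items meets at least $0.9Ji$ cells;*
2. *an active set is spread except with probability $B^{-3}$;*
3. *$\mathbb E\sum_\rho a_\rho^2\le12Jr$.*

*Proof.* Assign items to cells independently and uniformly. In a fixed set of $i\le3r$ items, each placement collides with an earlier one with conditional probability at most $0.03$. So more than $0.1Ji$ collisions occur with probability $e^{-\Omega(Ji)}$. A union bound over the at most $K^i$ sets of each size gives (1) with probability at least $0.9$.

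For a fixed active set and item, each partition has a collision with probability at most $0.01$. So the set fails to be spread with probability at most $Ke^{-\Omega(J)}$. The mean of $\sum_\rho a_\rho^2$ is at most $3Jr$. Markov's inequality gives (2) and (3), each with probability at least $3/4$. ∎

### A.3 The Hard Distribution

The *rounding* of $y\in\mathbb R$ is $\lfloor y+Z+V\rfloor$, where $Z$ is standard Laplace and $V$ is independent and uniform on $[0,1]$. It has mean $y$ and variance in $[2,9/4]$. It equals $j$ with probability $\kappa(j-y)$, where $\kappa$ is the convolution of the Laplace density with $(1-|t|)_+$. Thus $\kappa$ is even, $|\kappa'|\le\kappa$, and $\kappa(t)=\Theta(e^{-|t|})$. Vectors are rounded independently in each coordinate.

Let $\Lambda=J\sqrt n$. Label the children $b$ of each node with orthogonal vectors $h_b\in\{\pm1\}^n$. Cut the first $nR$ coordinates of a vector in $\mathbb R^K$ into $R$ consecutive *rows* of length $n$, indexed by the counters. Each row lies within one class.

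Generate the data from the leaves upward. At each node $u$:

1. Form a target $y^u\in\mathbb R^K$. At a leaf it is zero. Otherwise its rows are
$$y^u_\rho=\frac\Lambda n\sum_{b\text{ child of }u}(\Phi\xi^b)_\rho\,h_b,$$
and its other coordinates are zero.
2. Let $x^u$ be the rounding of $y^u$. Block $u$ stores $\mathrm{Enc}(x^u)$, after clipping entries to $[-Q,Q]$.
3. Unless $u$ is the root, draw an active set. Obtain $\xi^u$ from $x^u$ by adding an independent uniform *offset* in $[0,1]$ to each active item.

Call an outcome *regular* if no entry is clipped, every active set is spread, and $|\langle h_b,x^u_\rho-y^u_\rho\rangle|\le\Lambda/32$ for all $u,b,\rho$.

An outcome is regular with probability at least $1-1/B$. Indeed, there are at most $sK$ nodes. Property 8 handles the active sets, and Bernstein's inequality handles the inner products. All rounding errors are at most $J$ except with probability $sK^2e^{-\Omega(J)}$. In that case the bound on the entries grows by a factor of at most $3\Lambda K\le B^3$ per level, so nothing is clipped.

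### A.4 The Tasks

Let $g$ be the continuous staircase that equals $j$ on $[j-\frac13,j+\frac13]$ for each integer $j$ and is linear in between. It is 3-Lipschitz.

For a regular outcome, define decoded vectors from the root downward. At the root, put $\hat x=x$. For a child $b$ of $u$, put
$$v^b_\rho=\frac{\langle h_b,\hat x^u_\rho\rangle}{\Lambda},\qquad\nu^b=v^b-\Phi\xi^b,\qquad\hat x^b_l=g\big(\xi^b_l+\nu^b_{\mathrm{class}(l)}\big).$$

By induction, $\hat x^u-x^u$ is supported on active items and has entries in $[0,1]$. Indeed, a row contains at most one active item, so this statement for $u$ gives
$$\|\nu^b\|_\infty\le\frac1{32}+\frac1\Lambda\le\frac1{16},$$
which gives the statement for $b$.

**Property 9.** *If two regular outcomes satisfy $\|x^b-x'^b\|_1\le r$ at a child $b$ of $u$, then*
$$\|\hat x^b-\hat x'^b\|_1\le11\|v^b-v'^b\|_1\le n^{-1/2}\|\hat x^u-\hat x'^u\|_1 .$$

*Proof.* The second inequality follows from $\Lambda\ge11\sqrt n$. For the first, drop the superscript $b$. Let $\zeta=\xi-\xi'$ and $S=\{l:|\zeta_l|\ge1/4\}$. Then $|S|\le3r$. An item that is inactive in both outcomes has integer $\zeta_l$, so it either lies in $S$ or has $\zeta_l=0$.

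Order $S$ by decreasing $|\zeta_l|$. Give each pair $(l,\text{cell containing }l)$ with $l\in S$ the mass $|\zeta_l|$. Call the pair *first* if $l$ is the earliest item of $S$ in that cell. Applying Property 8(1) to every prefix and summing by parts shows that the pairs that are not first have total mass at most $0.1J\|\zeta_S\|_1$.

Call a first pair *clean* if no other item in its cell is active in either outcome. Both active sets are spread, so clean pairs have total mass at least $0.7J\|\zeta_S\|_1$.

In the cell $\rho$ of a clean pair, all other nonzero entries of $\zeta$ belong to pairs that are not first. Moreover, $|\nu_\rho-\nu'_\rho|\le1/8\le|\zeta_l|/2$. Summing over these cells gives
$$\|v-v'\|_1\ge(0.35-0.1)J\|\zeta_S\|_1\ge\|\zeta_S\|_1 .$$

There are now three cases for an item $l$.

- If $l\in S$, then $|\hat x_l-\hat x'_l|\le3(|\zeta_l|+1/8)\le4.5|\zeta_l|$.
- If $l\notin S$ is inactive in at least one outcome, both arguments of $g$ lie within $1/4+1/16<1/3$ of the same integer. So $\hat x_l=\hat x'_l$.
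- If $l\notin S$ is active in both outcomes, the rest of its class $\rho$ is inactive in both. So $|\hat x_l-\hat x'_l|\le3|v_\rho-v'_\rho|+3\|\zeta_{S\cap\rho}\|_1$. This case occurs at most once per class.

The total is at most $7.5\|\zeta_S\|_1+3\|v-v'\|_1\le11\|v-v'\|_1$. ∎

Let $H_1,\dots,H_K$ be the rows of a $K\times K$ Hadamard matrix. For each leaf $u$ and each $i\in[K]$, define on regular outcomes
$$\varphi_{u,i}=\tfrac12\,\mathrm{clip}_{[-1,1]}\big(\langle H_i,\hat x^u\rangle/\sqrt K\big).$$

Suppose two regular outcomes differ in $\Delta$ records on the path to $u$. If $\Delta<c\min\{wr,N\}$, Property 7 gives $\|x-x'\|_1\le\Delta/(cw)\le r$ at every node of the path. Iterating Property 9 then gives
$$|\varphi_{u,i}-\varphi'_{u,i}|\le\frac{\Delta}{cw\sqrt{Kn^{s-1}}}.$$
For larger $\Delta$, use $|\varphi_{u,i}-\varphi'_{u,i}|\le1$. In both cases the difference is at most $\Delta/\sigma$, where
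$$\sigma=c\min\{w\sqrt{Kn^{s-1}},\ wr,\ N\}.$$
By (1), $\sigma\ge1/(\tau_*\,\mathrm{polylog})$.

Taking $\Delta=0$ shows that $\varphi_{u,i}$ is a function of the blocks on the path. Extend it to all contents of those blocks by McShane's formula: take the minimum, over regular contents, of their value plus their distance divided by $\sigma$. Clip the result to $[-\frac12,\frac12]$ and call it $f_{u,i}$. It has sensitivity at most $1/\sigma$.

Task $(u,i)$ outputs a sign with mean $f_{u,i}(D)$. It is $(2/\sigma,0)$-DP and reads at most $s$ blocks. There are $Kn^{s-1}\le k$ tasks on at most $m$ blocks. Pad the workload with constant tasks to reach $k$.

### A.5 No Private System Is Faithful

Suppose an $(\epsilon,\delta)$-DP system is $\frac1{20}$-faithful for this workload. By post-processing, we may assume that its answers are signs.

Let $\omega$ list the integer vectors in the subtree of a node $u$. Let $P_u(\omega)$ be the law of the system's output when the rest of the data is generated as in §A.3. Write $\omega+e_l$ for the list with $x^u_l$ increased by one, and define
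$$\mathcal E_u=\mathbb E\ \mathrm{TV}\big(P_u(\omega),P_u(\omega+e_l)\big).$$
Here $\omega$ has its law from §A.3, and $l$ is uniform in $[K]$.

Changing one stored integer by one, with all other blocks fixed, changes at most $2w$ records. By (F1), this changes the output law by at most $4w\epsilon\le\beta$ in TV. In particular, $\mathcal E_{\rm root}\le\beta$.

**Property 10.** *For every internal node $u$,*
$$\frac1n\sum_{b\text{ child of }u}\mathcal E_b\le\beta+CJ^2\sqrt{\mathcal E_u}.$$

*Proof.* **Moving one item.** Fix a child $b$. Let $P_b(\omega;l,t)$ be the output law when, in addition, $l$ is the active item of its class and has offset $t$. Define
$$\mathrm{len}_b(\omega,l)=\int_0^1\|\partial_tP_b(\omega;l,t)\|_1\,dt .$$
The law $P_b(\omega;l,0)$ depends on $l$ only through its class. So its TV distance from $P_b(\omega)$ is at most the average of $\mathrm{len}_b(\omega,\cdot)$ over that class. Now follow the chain
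$$P_b(\omega)\to P_b(\omega;l,0)\to P_b(\omega;l,1)\to P_b(\omega+e_l;l,0)\to P_b(\omega+e_l).$$

The third step leaves $\xi^b$ unchanged. It alters only block $b$ and so costs at most $\beta$. Since $|\kappa'|\le\kappa$, the law of $\omega+e_l$ is at most $e$ times the law of $\omega$. Therefore
$$\mathcal E_b\le\beta+(2+e)\,\mathbb E\,\mathrm{len}_b .\tag{2}$$

**Sharing the parent's sensitivity.** Let $\Omega$ list the vectors strictly below $u$. Let $F(\Omega,y)$ be the average of $P_u(\Omega,x)$ over the rounding $x$ of $y$. For a direction $q\in\mathbb R^K$, define the Fisher information
$$I(q)=\sum_{\text{outputs }o}\frac{(\partial_qF(o))^2}{F(o)},$$
where the derivative is in $y$ and outputs with $F(o)=0$ are omitted. This is a quadratic form in $q$, and $\|\partial_qF\|_1\le\sqrt{I(q)}$.

In a coordinate direction, $|\kappa'|\le\kappa$ gives $|\partial_{e_l}F|\le F$. Hence $I(e_l)\le\|\partial_{e_l}F\|_1$. Also,
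$$0\le\frac{\partial}{\partial y_l}\Pr[x_l>j]\le C\kappa(j-y_l).$$
Summation by parts in $j$ then bounds $\|\partial_{e_l}F\|_1$ by $C\,\mathbb E_x\mathrm{TV}(P_u(\Omega,x),P_u(\Omega,x+e_l))$. Evaluating at the random pair $(\Omega,y^u)$ gives
$$\mathbb E\sum_lI(e_l)\le CK\mathcal E_u .$$

Increasing $(\Phi\xi^b)_\rho$ moves $y^u$ in the direction $q_{b,\rho}$, which equals $(\Lambda/n)h_b$ on row $\rho$ and zero elsewhere. The matrix $\sum_bh_bh_b^{\top}$ is $n$ times the identity, so
$$\mathbb E\sum_{b,\rho}I(q_{b,\rho})\le\frac{\Lambda^2}{n}\,\mathbb E\sum_lI(e_l)\le CJ^2K\mathcal E_u.\tag{3}$$

**Combining the two.** A uniform pair $(l,t)$ is distributed as the active item and offset of a uniform class. Increasing the offset increases every counter that contains $l$. By convexity,
$$\mathbb E\,\mathrm{len}_b\le\frac1r\,\mathbb E\sum_\rho a^b_\rho\sqrt{I(q_{b,\rho})},$$
where $a^b_\rho$ counts the active items of $b$ in counter $\rho$.

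Average over $b$, and apply Cauchy–Schwarz with Property 8(3) and (3). Since $K/(nr)=O(J)$,
$$\frac1n\sum_b\mathbb E\,\mathrm{len}_b\le\frac1r\sqrt{12Jr}\,\sqrt{\frac{CJ^2K\mathcal E_u}{n}}\le CJ^2\sqrt{\mathcal E_u}.$$
Substituting in (2) proves the claim. ∎

By Property 10 and Jensen's inequality, the average of $\mathcal E_u$ over nodes at distance $j$ from the root is at most $CJ^4\beta^{2^{-j}}$. If the constant in $\beta$ is small enough, some leaf therefore has $\mathcal E_u$ below any prescribed positive constant. The last property rules this out.

**Property 11.** *Every leaf $u$ has $\mathcal E_u\ge c_0$, for an absolute constant $c_0>0$.*

*Proof.* Write $x=x^u$. Let $Y_i$ be the answer to task $(u,i)$, and put $S_i=\langle H_i,x\rangle/\sqrt K$.

The entries of $x$ are independent, symmetric and identically distributed, with variance $v\in[2,9/4]$. By the central limit theorem, $\mathbb E[S_i\,\mathrm{clip}_{[-1,1]}(S_i)]$ tends to $v\Pr[|\mathcal N(0,v)|<1]>1$. So it is at least 1 for large $K$. Also, $\mathbb E|S_i|\le3/2$.

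Faithfulness gives $|\mathbb E[Y_i\mid D]-f_{u,i}(D)|\le0.1$. On regular outcomes, Parseval's identity gives
$$\frac1K\sum_i\frac{\langle H_i,\hat x-x\rangle^2}{K}=\frac{\|\hat x-x\|_2^2}{K}\le\frac rK=O(1/J).$$
Irregular outcomes have probability at most $1/B$. Hence
$$\frac1K\sum_i\mathbb E[Y_iS_i]\ge0.5-0.15-O(J^{-1/2}+B^{-1/2})\ge\frac14 .$$

Put $X_l=K^{-1/2}\sum_iH_{il}Y_i$. For uniform $l$, we then have $\mathbb EX_l^2=1$ and $\mathbb E[X_lx_l]\ge1/4$.

Now generate the output after resampling $x_l$ independently, while keeping the original $x_l$ in the product $X_lx_l$. The mean of the product becomes zero.

The resampling crosses the gap between $j$ and $j+1$ with probability $2\Pr[x_l\le j]\Pr[x_l>j]=O(\kappa(j))$. By the triangle inequality, the two joint laws of $(l,x_l,Y)$ are within $O(\mathcal E_u)$ in TV. Under either law,
$$\mathbb E|X_lx_l|^{4/3}\le(\mathbb EX_l^2)^{2/3}(\mathbb Ex_l^4)^{1/3}=O(1).$$
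Hölder's inequality, applied to the difference of the two laws, gives $1/4\le O(\mathcal E_u^{1/4})$. ∎

Properties 10 and 11 are incompatible for our choice of $\beta$. So no such system exists, which proves Property 2. ∎
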